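\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A half-plane threshold for higher-order infinite horizon\\
quadratic problems in discrete quantum calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure how far the Euler--Lagrange and transversality conditions of Martins
and Torres are from being sufficient, for regular quadratic Lagrangians with
constant coefficients and $q$ close to $1$. They are sufficient if the symbol of
the Lagrangian is positive on the closed right half-plane. If the symbol takes a
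negative value there, no path is weakly maximal, and the number of independent
improving variations is asymptotic to $c/\log q$, with an explicit $c>0$. In every
order $r\ge2$, but not in order one, this happens on a nonempty open set of
Lagrangians whose classical problem does have a weakly maximal path.

\smallskip
\noindent\emph{Keywords:} quantum calculus, calculus of variations, infinite
horizon problems, transversality conditions, Morse index, classical limit.

\smallskip
\noindent\emph{MSC:} 39A13, 49K05, 49N10.
\end{abstract}


\section{Introduction}

Optimality conditions in the quantum calculus of variations formally become the
classical ones as $q\to1$. On an infinite horizon, however, the step $(q-1)t$ is
unbounded for every $q>1$. We show that this creates an obstruction to optimality
which persists as $q\to1$.

Write $\mathcal Q:=\{1,q,q^2,\dots\}$ and $\sigma(t):=qt$, and let $D_q$ be the
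Jackson derivative. Given $r\in\mathbb N$, put
$[x]_i:=D_q^i[x\circ\sigma^{r-i}]$ and
$\langle x\rangle(t):=(t,[x]_0(t),\dots,[x]_r(t))$. Martins and Torres \cite{MT}
studied the problem
\begin{equation}
\int_1^{+\infty}L\langle x\rangle(t)\,d_qt\longrightarrow\max,
\qquad D_q^i[x](1)=\alpha_i,\quad i=0,\dots,r-1.
\tag{$P_q$}
\end{equation}
We start at $t=1$, a point common to all the lattices. The classical problem
$(P_1)$ is obtained by using ordinary derivatives and integrals. Under three
hypotheses on the interchange of limits, \cite[Theorem~4]{MT} states that a weakly
maximal path satisfies
\begin{gather}
E_q[x]:=\sum_{i=0}^r(-1)^iq^{-\binom i2}
D_q^i\left[\partial_{i+2}L\langle x\rangle\right]=0,\label{EL}\\
\liminf_{T\to+\infty}P_k[x](T)\,D_q^{r-k}[x\circ\sigma^{k-1}](T)=0,
\qquad k=1,\dots,r,\label{TC}
\end{gather}
where $P_k[x]:=\sum_{i=0}^{k-1}(-1)^iq^{-i(r-k+1)-\binom i2}
D_q^i[\partial_{r-k+3+i}L\langle x\rangle]$. Earlier higher-order conditions are in
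\cite{CN,OCN}. The time scale version \cite[\S3.3]{MT2} points out that the three
hypotheses cannot be checked in advance, and that the optimality of the resulting
candidate is a separate question.

We ask how far \eqref{EL}--\eqref{TC} can be improved to a characterization of
optimality. We take
\begin{equation}\label{quad}
L(t,u_0,\dots,u_r)=-\ell(u_0,\dots,u_r),\qquad
\ell(u)=\sum_{i,j=0}^ra_{ij}u_iu_j,
\end{equation}
where $A=(a_{ij})$ is real and symmetric, but possibly indefinite. Define the
\emph{symbol} and its negative set by
$$
\Phi_A(s):=\sum_{i,j=0}^ra_{ij}s^i\bar s^{\,j},\qquad
\Omega_A:=\{s\in\mathbb C:\re s>0,\ \Phi_A(s)<0\}.
$$
We call $A$ \emph{regular} if $a_{rr}>0$ and $\Phi_A>0$ on the imaginary axis. This
is the classical strict second-order condition for compactly supported variations.
For regular $A$, conditions \eqref{EL}--\eqref{TC} are necessary with no further
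hypothesis, and they select exactly one path for all $q$ outside a discrete set
(Theorem~\ref{thm:fixed}). We prove the following for regular $A$.
\begin{enumerate}
\item The number $\nu(q)$ of independent variations that improve an extremal
satisfies
$$
\lim_{q\downarrow1}\nu(q)\log q=\frac1\pi\int_{\Omega_A}\frac{dm(s)}{|s|^2},
$$
where $dm$ is area measure. Thus, if $\Omega_A\neq\emptyset$, no path is weakly
maximal for $q$ near $1$. If $\Phi_A>0$ on the closed right half-plane, then
\eqref{EL}--\eqref{TC} are sufficient for $q$ near $1$ (Theorem~\ref{thm:main}).

\item For every $r\ge2$ there is a nonempty open set of matrices for which $(P_1)$
has a weakly maximal path while $(P_q)$ has none for $q>1$ near $1$. This is
impossible for $r=1$ (Theorems~\ref{thm:classical} and~\ref{thm:examples}).

\item If $\Phi_A>0$ on the closed right half-plane, the optimal paths converge, as
$q\downarrow1$, to a weakly maximal path of $(P_1)$. For $r\ge2$ the limit need not
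be catching-up optimal (Theorems~\ref{thm:classical} and~\ref{thm:examples}).
\end{enumerate}
We do not decide solvability in the borderline case where $\Phi_A\ge0$ on the
half-plane and has a zero there. The lower bound in the first item also gives a
necessary condition for nonquadratic Lagrangians whose Hessians converge uniformly
along the optimal paths (Corollary~\ref{cor}).

The inequality $\Phi_A\ge0$ on the right half-plane comes from control theory.
Willems \cite{W1} proposed it as a criterion for every motion from rest to have
nonnegative cost at all times, and later showed that it is not sufficient
\cite{W2}. The correct criterion involves a Pick matrix \cite{TR,WT}. To our
knowledge, its role as the threshold for $(P_q)$ is new, as is the fact that its
strict form implies classical weak maximality. Nonnegativity of a fixed discrete
functional is studied in \cite{BDK,Marik}, and overtaking optimality of
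linear-quadratic problems in \cite{HYZ}.

Section~\ref{sec:pre} fixes the notation and rewrites $(P_q)$ in terms of one
operator. The estimates are established in \S\ref{sec:lemmas}. They are applied to
$(P_q)$ in \S\ref{sec:index} and to the classical limit in \S\ref{sec:limit}.


\section{Preliminaries}\label{sec:pre}

For $q>1$ we use
$$
D_q[f](t)=\frac{f(qt)-f(t)}{(q-1)t},\qquad
\int_1^{q^N}f\,d_qt=(q-1)\sum_{n=0}^{N-1}q^nf(q^n),
$$
and the resulting identity
\begin{equation}\label{shift}
D_q^i[f\circ\sigma^j](t)=q^{ij}D_q^i[f](q^jt).
\end{equation}
A \emph{path} is a real function on $\mathcal Q$ if $q>1$, and a real function
lying in $H^r(1,T)$ for all $T>1$ if $q=1$. It is \emph{admissible} if it satisfies
the initial conditions, and an \emph{extremal} if it satisfies \eqref{EL}. A
\emph{variation} is a path with zero initial data. The cost up to time $T$ is
$I_T(x):=-\int_1^TL\langle x\rangle\,d_qt$.

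\begin{definition}[cf.\ \cite{Brock,Gale}]
An admissible path $x_*$ is \emph{weakly maximal} if
$$
\limsup_{T\to+\infty}\bigl(I_T(x)-I_T(x_*)\bigr)\ge0
\quad\text{for every admissible }x.
$$
It is \emph{catching-up optimal} if this holds with $\liminf$. It is \emph{optimal}
if $I_\infty(x):=\lim_TI_T(x)$ exists in $]-\infty,+\infty]$ for every admissible
$x$, and $I_\infty$ attains a finite minimum at $x_*$.
\end{definition}

Suppose $x$ is weakly maximal and $\eta$ is a variation with bounded support. For
large $T$, the function $\lambda\mapsto I_T(x+\lambda\eta)-I_T(x)$ does not depend
on $T$, so it has a minimum at $0$. We refer to this as the \emph{local test}.

Summing the integration by parts formula of \cite{MT} over the order of the
derivative gives the next identity.

\begin{theorem}[{cf.\ \cite[Lemma~3]{MT}}]\label{green}
For $q>1$, all paths $x,y$ and all $T\in\mathcal Q$,
$$
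\int_1^T\sum_{i=0}^r\partial_{i+2}L\langle x\rangle\,[y]_i\,d_qt
=\int_1^TE_q[x]\,[y]_0\,d_qt
+\left[\sum_{k=1}^rP_k[x]\,D_q^{r-k}[y\circ\sigma^{k-1}]\right]_1^T.
$$
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem~VI.14]{RS}}]\label{fredholm}
Let $K$ be an analytic map from a connected open set $U\subset\mathbb C$ to the
compact operators on a Hilbert space. If $\Id+K$ is invertible at one point, it is
invertible outside a set with no accumulation point in $U$.
\end{theorem}

Except in Corollary~\ref{cor}, $L$ has the form \eqref{quad}. We write $I_T(x,y)$
for the symmetric bilinear form of $I_T$. The left-hand side in
Theorem~\ref{green} is then $-2I_T(x,y)$.

\begin{definition}
For $q>1$, the \emph{index} $\nu(q)$ is the supremum of the dimensions of the
spaces of finitely supported variations on which $I_\infty$ is negative definite.
We say that $A$ satisfies the \emph{half-plane condition} (H) if $a_{rr}>0$ and
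$\Phi_A(s)>0$ whenever $\re s\ge0$.
\end{definition}

Put $p_i(z):=(1-z)^iz^{r-i}$ and $g_A(z):=\sum a_{ij}p_i(z)\overline{p_j(z)}$. Then
$g_A(0)=a_{rr}$, and $g_A(z)=|z|^{2r}\Phi_A(1/z-1)$ for $z\ne0$. Hence (H) means
that $g_A>0$ on the disc $|2z-1|\le1$, and regularity means that $g_A>0$ on its
boundary. In particular, both are open conditions on $A$, and both imply
$a_{00}>0$.

If $q=1$ and $A$ is regular, extension by zero and Plancherel's theorem give
$I_\infty(\eta)\ge c\|\eta\|^2_{H^r}$, with $c>0$, for variations in
$H^r(1,+\infty)$. So $I_\infty$ has a unique minimizer $x_1$ among the admissible
paths in $H^r(1,+\infty)$. It solves $\sum(-1)^ia_{ij}x^{(i+j)}=0$. It is therefore
an exponential polynomial, which decays exponentially with all its derivatives.

For $q>1$ set $\mu_n:=(q-1)q^{\max\{n,-r\}}$, $n\in\mathbb Z$. Let $\mathcal H$ be
the Hilbert space of sequences with inner product
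$(\xi,\zeta)=\sum_{n\in\mathbb Z}\mu_n\xi_n\bar\zeta_n$, and define
$$
(Z\xi)_n:=\frac{\xi_n-\xi_{n-1}}{\mu_n},\qquad
B_A(\xi):=\sum_{i,j=0}^ra_{ij}\,q^{-\binom i2-\binom j2}(Z^i\xi,Z^j\xi).
$$
The \emph{sequence of a path} $x$ is $\xi_n:=x(q^{n+r})$ for $n\ge-r$, and
$\xi_n:=0$ otherwise. The path is \emph{square integrable} if $\xi\in\mathcal H$.
It is a variation exactly when $\xi_n=0$ for all $n<0$.

\begin{lemma}\label{lem:Z}
For $0\le i\le r$ and $n\ge0$ we have $[x]_i(q^n)=q^{-\binom i2}(Z^i\xi)_n$. The
operator $Z$ is bounded on $\mathcal H$, and
\begin{equation}\label{qnormal}
2\re(Z\xi,\xi)=\sum_n|\xi_n-\xi_{n-1}|^2,\qquad
\|Z\xi\|^2\le\|Z^*\xi\|^2\le q\|Z\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Induction on $i$ gives $(Z^i\xi)_n=q^{ir-i(i+1)/2}D_q^i[x](q^{n+r-i})$ for
$n\ge i-r$. With \eqref{shift}, this is the first claim. Boundedness follows from
$\inf\mu_n>0$ and $\mu_{n-1}\le\mu_n\le q\mu_{n-1}$. Summation by parts gives the
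identity in \eqref{qnormal} and $(Z^*\xi)_n=(\xi_n-\xi_{n+1})/\mu_n$. Finally,
compare $\|Z\xi\|^2=\sum|\xi_n-\xi_{n-1}|^2/\mu_n$ with
$\|Z^*\xi\|^2=\sum|\xi_n-\xi_{n-1}|^2/\mu_{n-1}$.
\end{proof}

Thus $I_\infty$ is a bounded quadratic form on square integrable paths, equal to
$B_A$ on square integrable variations. In the orthonormal coordinates
$v_n=\sqrt{\mu_n}\,\xi_n$, $n\ge0$, its matrix on variations is
\begin{equation}\label{matrix}
\mathbf B=\sum_{i,j}a_{ij}\,q^{-\binom i2-\binom j2}
(\mathbf Z^j)^{\mathsf T}\mathbf Z^i,\qquad
(\mathbf Zv)_n=\frac{v_n-\sqrt q\,v_{n-1}}{(q-1)q^n},\quad v_{-1}:=0.
\end{equation}
Note that $\mathbf B_{nn'}=0$ if $|n-n'|>r$. For $J\subset\mathbb N_0$, let $\nu_J$
be the index computed with sequences supported in $J$. If an interval $J$ is
divided into $p$ consecutive intervals $J_k$, then
\begin{equation}\label{split}
\sum_k\nu_{J_k}-pr\le\nu_J\le\sum_k\nu_{J_k}+pr.
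\end{equation}
Indeed, deleting the first $r$ elements of each $J_k$ (all of them, if there are
fewer) decouples the blocks, and deleting one element lowers an index by at most
one.


\section{Main results}

We begin with a positivity lemma for almost normal operators. It yields one
inequality on the lattice and one on the real line. A fourth lemma counts negative
directions.

\subsection{Fundamental lemmas}\label{sec:lemmas}

The inequalities in \eqref{qnormal} relax the relation $ZZ^*=qZ^*Z$ that defines
\^Ota's $q$-normal operators \cite{Ota}; see \cite{CSS} for positivity in that
setting with $q$ fixed. The passage to a quotient algebra in the next proof is a
standard device for almost commuting operators.

\begin{lemma}[Positivity for almost normal operators]\label{lem:normal}
Let $A$ satisfy \textup{(H)}. There exist $\delta,c>0$ with the following property.
Let $X$ be a closed, densely defined operator on a complex Hilbert space, with
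$\mathcal D(X^*)=\mathcal D(X)$ and
$$
\re(Xf,f)\ge0,\qquad\|Xf\|^2\le\|X^*f\|^2\le(1+\delta)\|Xf\|^2
\qquad\text{for }f\in\mathcal D(X).
$$
Then, for every real symmetric $A'$ with $\|A'-A\|\le\delta$,
$$
\sum_{i,j=0}^ra'_{ij}(X^if,X^jf)\ge c\sum_{i=0}^r\|X^if\|^2
\qquad\text{for }f\in\mathcal D(X^r).
$$
\end{lemma}

\begin{proof}
Put $W=\Id+X$. Since $\re(X^*f,f)=\re(Xf,f)\ge0$,
$$
\|f\|^2+\|Xf\|^2\le\|Wf\|^2\le\|W^*f\|^2\le(1+\delta)\|Wf\|^2.
$$
So $W$ has a bounded inverse $R$. From $\|f-Xf\|\le\|f+Xf\|$ we get
$\|2R-\Id\|\le1$, whence $\|R\|\le1$ and $\|\Id-R\|\le1$. Moreover,
$$
\|R^*h\|=\sup_f\frac{|(h,f)|}{\|Wf\|},\qquad
\|Rh\|=\sup_f\frac{|(h,f)|}{\|W^*f\|},
$$
where $f$ ranges over $\mathcal D(X)\setminus\{0\}$. Therefore
$R^*R\le RR^*\le(1+\delta)R^*R$, and $\|RR^*-R^*R\|\le\delta$.

Let $2c_0>0$ be the minimum of $g_A$ on the disc $|2z-1|\le1$, and put
$G=\sum a'_{ij}p_j(R)^*p_i(R)$. We claim that $G\ge c_0\Id$ if $\delta$ is small
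enough. If not, there are $\delta_n\to0$, corresponding operators $R_n,G_n$ on
spaces $\mathcal H_n$, and unit vectors $h_n$ with $(G_nh_n,h_n)<c_0$. Consider the
$C^*$-algebra of bounded sequences of operators on the $\mathcal H_n$, modulo the
sequences tending to zero in norm. The class $\rho$ of $(R_n)$ is normal, with
spectrum in the disc. The class of $(G_n)$ is $g_A(\rho)\ge2c_0$. But the limit of
$(\,\cdot\,h_n,h_n)$ along a free ultrafilter is a state of this algebra whose value
at $g_A(\rho)$ is at most $c_0$. This contradiction proves the claim.

For $f\in\mathcal D(X^r)$ put $h=W^rf$. Then $X^if=p_i(R)h$, and so
$\|X^if\|\le\|h\|$. The lemma follows with $c=c_0/(r+1)$.
\end{proof}

Taking $X=Z$ and $a'_{ij}=a_{ij}q^{-\binom i2-\binom j2}$, and using
\eqref{qnormal}, we obtain the first inequality.

\begin{lemma}[Coercivity on the lattice]\label{lem:lattice}
If $A$ satisfies \textup{(H)}, there exist $q_0>1$ and $c>0$ such that
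$B_A(\xi)\ge c\sum_{i=0}^r\|Z^i\xi\|^2$ for $1<q\le q_0$ and all $\xi\in\mathcal H$.
\end{lemma}

\begin{lemma}[Coercivity in the mean on the line]\label{lem:line}
If $A$ satisfies \textup{(H)}, there exist an integer $d\ge2$ and $c>0$ such that,
for every variation $\eta$ of $(P_1)$ and every $T>1$,
$$
\int_1^T(T-t)^d\,\ell(\eta,\eta',\dots,\eta^{(r)})\,dt
\ge c\int_1^T(T-t)^d\sum_{i=0}^r\bigl(\eta^{(i)}\bigr)^2dt.
$$
\end{lemma}

\begin{proof}
We work in $L^2(]0,+\infty[,\tau^d\,d\tau)$. Let $X$ and $Y$ be the closures of
$f\mapsto-f'$ and $f\mapsto f'+(d/\tau)f$, defined on $C_c^\infty(0,+\infty)$. Then
$Y\subset X^*$. For test functions, integration by parts gives
$$
\re(Xf,f)=\re(Yf,f)=\frac d2\int|f|^2\tau^{d-1}\ge0,\qquad
\|Yf\|^2=\|Xf\|^2+d\int|f|^2\tau^{d-2}.
$$
By Hardy's inequality, $\int|f|^2\tau^{d-2}\le4(d-1)^{-2}\|Xf\|^2$. Hence $X$ and
$Y$ have the same domain, on which
$$
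\|Xf\|^2\le\|Yf\|^2\le\left(\frac{d+1}{d-1}\right)^2\|Xf\|^2.
$$
The operators $\Id+X$ and $\Id+Y$ are bounded below, so their ranges are closed. A
function orthogonal to the first range is a multiple of $\tau^{-d}e^{-\tau}$. A
function orthogonal to the second is a multiple of $e^\tau$. Neither of these
belongs to the space, so both operators are onto. Thus $\Id+X^*$ is an injective
extension of the surjective operator $\Id+Y$, and $X^*=Y$. For large $d$,
Lemma~\ref{lem:normal} applies to $X$.

Every $f\in H^1(0,+\infty)$ with bounded support lies in $\mathcal D(X)$, with
$Xf=-f'$. To see this, cut $f$ off at distance $\varepsilon$ from $0$ and mollify.
As $f$ is bounded, the term containing the derivative of the cutoff has squared
norm $O(\varepsilon^{d-1})$. Now extend $\eta$ by zero to $t<1$ and put
$f(\tau)=\eta(T-\tau)$. Then $f\in\mathcal D(X^r)$ and
$X^if(\tau)=\eta^{(i)}(T-\tau)$, which gives the result.
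\end{proof}

The next lemma is an eigenvalue count of Kac--Murdock--Szeg\H{o} type
\cite{BLM,KMS}. We include a proof, by the usual freezing of coefficients. The
frozen symbol of $Z$ is $(1-e^{\ii\theta})/\mu$, and these circles sweep out the
right half-plane as $\mu$ runs from $0$ to $+\infty$.

\begin{lemma}[Counting negative directions]\label{lem:count}
Let $A$ be any real symmetric matrix and $0<\beta<\gamma$. Put
$J=\{n\ge0:\beta\le\mu_n<\gamma\}$ and $S=\{s\ne0:\beta\le2\re(1/s)<\gamma\}$. Then
$$
\frac1\pi\int_{S\cap\{\Phi_A<0\}}\frac{dm}{|s|^2}
\le\liminf_{q\downarrow1}\nu_J\log q
\le\limsup_{q\downarrow1}\nu_J\log q
\le\frac1\pi\int_{S\cap\{\Phi_A\le0\}}\frac{dm}{|s|^2}.
$$
\end{lemma}

\begin{proof}
The function $\varphi(\tau,\theta)=\Phi_A(e^{-\tau}(1-e^{\ii\theta}))$ is Lipschitz
on $\Pi=[\log\beta,\log\gamma]\times[0,2\pi]$. The constants $C,C'$ below depend only
on $A,\beta,\gamma$. Fix an integer $p\ge1$ with $h:=p^{-1}\log(\gamma/\beta)\le1$. Put
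$\tau_k=\log\beta+kh$ and, for $0\le k<p$,
$$
J_k=\{n\ge0:\tau_k\le\log\mu_n<\tau_{k+1}\}.
$$
As $q\downarrow1$, the set $J_k$ has $N_k=h/\log q+O(1)$ elements. Take $q$ so close
to $1$ that $q-1\le\min\{h,\beta\}$ and $N_k>\max\{r,2\pi/h\}$ for all $k$.

By \eqref{matrix}, $\mathbf B_{nn'}$ is a polynomial in $q^{\pm1/2}$ and $1/\mu_n$,
and this polynomial depends only on $A$ and $n-n'$. In the block indexed by $J_k$,
replace $q$ by $1$ and $\mu_n$ by $e^{\tau_k}$. The result is the Toeplitz matrix
with symbol $\varphi(\tau_k,\cdot)$. Since the bandwidth is at most $r$, the change
has operator norm at most $Ch$. This Toeplitz matrix is a principal submatrix of
the circulant matrix of size $N_k+r$ with eigenvalues $\varphi(\tau_k,\theta_l)$,
where $\theta_l=2\pi l/(N_k+r)$ and $0\le l<N_k+r$. By the min-max principle,
$$
\#\{l:\varphi(\tau_k,\theta_l)<-Ch\}-r\le\nu_{J_k}
\le\#\{l:\varphi(\tau_k,\theta_l)<Ch\}.
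$$
The cells $[\tau_k,\tau_{k+1}]\times[\theta_l,\theta_{l+1}]$ tile $\Pi$. Each has
diameter at most $2h$ and area $(1+o(1))2\pi\log q$. Summing over $k$ and using
\eqref{split}, we find that the lower and upper limits of $2\pi\nu_J\log q$ lie
between the areas of $\{\varphi<-C'h\}$ and $\{\varphi<C'h\}$ in $\Pi$. As
$p\to\infty$, these areas tend to those of $\{\varphi<0\}$ and $\{\varphi\le0\}$.

For $0<\theta<2\pi$, the point $s=e^{-\tau}(1-e^{\ii\theta})$ satisfies
$$
\arg s=\frac{\theta-\pi}2,\qquad\log|s|=\log\left(2\sin\frac\theta2\right)-\tau,
\qquad2\re\frac1s=e^\tau.
$$
So $(\tau,\theta)\mapsto s$ is a bijection of $\mathbb R\times\,]0,2\pi[$ onto the
open right half-plane, and $d\tau\,d\theta=2|s|^{-2}dm$. This change of variables
completes the proof.
\end{proof}


\subsection{Sufficiency and the lower bound for the index}\label{sec:index}

We first identify what \eqref{EL}--\eqref{TC} say about a quadratic problem.

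\begin{theorem}\label{thm:fixed}
Let $a_{00}>0$.
\begin{enumerate}
\item For $q>1$, a path satisfies \eqref{EL}--\eqref{TC} if and only if it is a
square integrable extremal.
\item For $q>1$, an admissible path is weakly maximal if and only if it satisfies
\eqref{EL}--\eqref{TC} and $\nu(q)=0$. It is then optimal.
\item For all $q>1$ outside a set with no accumulation point in $]1,+\infty[$, the
operator $\mathbf B$ is invertible. Whenever it is, each choice of initial data
admits exactly one path satisfying \eqref{EL}--\eqref{TC}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be a path with sequence $\xi$, and $v_n=\sqrt{\mu_n}\,\xi_n$. For
$1\le i\le r$, the number $(Z^i\xi)_n$ is a combination of $\xi_{n-r},\dots,\xi_n$
whose coefficients tend to $0$ as $n\to\infty$. So the $n$th summand of the cost is
at least $a_{00}v_n^2-\varepsilon_n\sum_{k=0}^rv_{n-k}^2$, with
$\varepsilon_n\to0$. It follows that
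$I_{q^N}(x)\ge\frac12a_{00}\sum_{n=0}^{N-1}v_n^2-C$, with $C$ independent of $N$.
Hence
\begin{equation}\label{diverge}
I_T(x)\to+\infty\quad\text{if $x$ is not square integrable.}
\end{equation}

1. If $x$ satisfies \eqref{EL}--\eqref{TC}, Theorem~\ref{green} with $y=x$ shows
that $-2I_T(x)$ is bounded below. By \eqref{diverge}, $x$ is square integrable.
Conversely, a square integrable path tends to $0$. Each product in \eqref{TC} is a
quadratic form in $x(T),\dots,x(q^{2r}T)$ with bounded coefficients, so it tends to
$0$ as well.

2. Let $x$ be weakly maximal. The local test and Theorem~\ref{green} give
\eqref{EL} and $\nu(q)=0$. Comparison with a finitely supported admissible path,
together with \eqref{diverge}, shows that $x$ is square integrable. Conversely, let
$x$ be a square integrable extremal and $\nu(q)=0$. Then $I_\infty(x,\eta)=0$ and
$I_\infty(\eta)\ge0$ for finitely supported variations, and by density for square
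integrable ones. Thus $I_\infty(x+\eta)\ge I_\infty(x)$ for the latter. All other
competitors are covered by \eqref{diverge}.

3. By \eqref{matrix}, $\mathbf B-a_{00}\Id$ extends to an analytic family of compact
operators on $\{\re q>1\}$. Its norm tends to $0$ as $q\to+\infty$ along the real
axis, so Theorem~\ref{fredholm} applies. Fix a finitely supported admissible $y$.
For a square integrable variation $\eta$, the path $y+\eta$ is an extremal exactly
when $I_\infty(\eta,\cdot)=-I_\infty(y,\cdot)$ on square integrable variations. This
equation has one solution if $\mathbf B$ is invertible.
\end{proof}

So a candidate is available for nearly every $q$, whatever the sign of $\Phi_A$ on
the half-plane. Our main theorem shows how that sign governs its optimality.

\begin{theorem}\label{thm:main}
Let $L$ be given by \eqref{quad}.
\begin{enumerate}
\item For every real symmetric $A$,
\begin{equation}\label{lower}
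\liminf_{q\downarrow1}\nu(q)\log q\ge\frac1\pi\int_{\Omega_A}\frac{dm(s)}{|s|^2}.
\end{equation}
If $\Omega_A\ne\emptyset$, then for all $q>1$ close to $1$, problem $(P_q)$ has no
weakly maximal path, whatever the initial data.
\item If $A$ is regular, the right-hand side of \eqref{lower} is finite and is the
limit of $\nu(q)\log q$.
\item If $A$ satisfies \textup{(H)}, then for all $q>1$ close to $1$ and all initial
data, exactly one admissible path $x_q$ satisfies \eqref{EL}--\eqref{TC}. It is
optimal, and it is the only weakly maximal path.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Use $\nu(q)\ge\nu_J$ in Lemma~\ref{lem:count}, and let $\beta\to0$ and
$\gamma\to+\infty$. If the open set $\Omega_A$ is nonempty, then $\nu(q)>0$ for $q$
near $1$, and every path fails the local test.

2. The set $\{\re s\ge0:\Phi_A(s)\le0\}$ is a compact subset of the open
half-plane. So the integral is finite, and there is $\kappa>0$ with
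$\Phi_A(s)+2\kappa\re s>0$ for $\re s\ge0$. This means that the matrix of
$\ell+2\kappa u_0u_1$ satisfies (H). By openness, so does the matrix $A'$ of
$$
\ell+2\kappa u_0u_1-2\kappa\beta u_1^2
$$
for some $\beta>0$. Let $q\le2$, and let $\xi$ be real and supported in
$J_-=\{n\ge0:\mu_n<\beta\}$. Then $\xi_n=\xi_{n-1}$ unless $\mu_n<2\beta$, so
\eqref{qnormal} gives
$$
B_{A'}(\xi)-B_A(\xi)
=\kappa\sum_n\left(1-\frac{2\beta}{\mu_n}\right)(\xi_n-\xi_{n-1})^2\le0.
$$
By Lemma~\ref{lem:lattice} for $A'$, we have $\nu_{J_-}=0$ for $q$ near $1$.

The sequences supported in $J_+=\{n\ge0:\mu_n\ge\gamma\}$ form a $Z$-invariant
subspace, on which $\|Z\|\le3/\gamma$. Since $a_{00}>0$, we can fix $\gamma>\beta$
with $\nu_{J_+}=0$ for all $q\le2$. Now \eqref{split} gives $\nu(q)\le\nu_J+3r$ for
$q$ near $1$. The zero set of the nonzero real polynomial $\Phi_A$ has area zero,
so Lemma~\ref{lem:count} gives the matching upper bound.

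3. By Lemma~\ref{lem:lattice}, $\mathbf B\ge c\,\Id$ for $q$ near $1$. Apply
Theorem~\ref{thm:fixed}.
\end{proof}

\begin{corollary}\label{cor}
Let $L(t,u)$ be any Lagrangian of class $C^2$ in $u$. Let $q_k\downarrow1$, with
$q_k>1$, and let $y_k$ be weakly maximal for $(P_{q_k})$. Suppose that the matrices
$-\frac12\partial_u^2L\langle y_k\rangle(t)$ tend to a matrix $A$ as $t\to+\infty$,
uniformly in $k$. Then $\Phi_A\ge0$ on the right half-plane.
\end{corollary}

\begin{proof}
Otherwise $\Omega_{A'}\neq\emptyset$ for some $A'=A+\varepsilon\Id$ with
$\varepsilon>0$. By Lemma~\ref{lem:count}, there is $\beta>0$ such that, for large
$k$, some finitely supported variation $\eta$ has a sequence $\xi$ supported in
$\{\mu_n\ge\beta\}$ with $B_{A'}(\xi)<0$. All $[\eta]_i(t)$ vanish for
$t<\beta/(q_k-1)$. For the remaining $t$ and large $k$, we have
$-\frac12\partial_u^2L\langle y_k\rangle(t)\le A'$. So, for large $T$, the second
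derivative of $\lambda\mapsto I_T(y_k+\lambda\eta)$ at $0$ is at most
$2B_{A'}(\xi)<0$. This contradicts the local test.
\end{proof}

\begin{remark}
For $\ell=u_0^2-2bu_0u_1+u_1^2$ with $b>1$, the set $\Omega_A$ is the disc with
centre $b$ and radius $\sqrt{b^2-1}$. Theorem~\ref{thm:main} gives
$\nu(q)\sim2\log b/\log q$. Classically, the term $2bu_0u_1$ is a total derivative
and has no effect on compactly supported variations.
\end{remark}

\begin{remark}
The restriction to $q$ near $1$ in Theorem~\ref{thm:main}(3) cannot be removed, nor
made uniform in $A$. Given $q>1$, put $\lambda=1/(q-1)$ and
$$
\ell=(qu_2-\lambda^2u_0)^2+\varepsilon(q^{-1/2}\lambda^2u_0^2-u_1^2).
$$
Its symbol $|qs^2-\lambda^2|^2+\varepsilon(q^{-1/2}\lambda^2-|s|^2)$ is positive on
$\mathbb C$ for small $\varepsilon>0$. But the variation with sequence
$\xi_n=\prod_{k=1}^n(1-q^k)^{-1}$, $n\ge0$, is square integrable and satisfies
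$Z\xi=\lambda\xi$. Hence $B_A(\xi)=\varepsilon\lambda^2(q^{-1/2}-1)\|\xi\|^2<0$,
and $\nu(q)>0$.
\end{remark}


\subsection{The classical limit and its failure from order two}\label{sec:limit}

The first part of the next theorem is essentially the necessity of Willems'
inequality \cite{W1}.

\begin{theorem}\label{thm:classical}
Let $A$ be regular, and fix the initial data.
\begin{enumerate}
\item If $(P_1)$ has a catching-up optimal path, then $\Omega_A=\emptyset$.
\item If $A$ satisfies \textup{(H)}, then $x_1$ is weakly maximal for $(P_1)$, and
$\sup_{t\in\mathcal Q}|x_q(t)-x_1(t)|=O(q-1)$ as $q\downarrow1$.
\item Let $r=1$. If $A$ satisfies \textup{(H)}, then $x_1$ is optimal. If $(P_1)$
has a weakly maximal path, then $\Omega_A=\emptyset$ and $(P_q)$ has an optimal
path for every $q>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We first show that, for $q=1$,
\begin{equation}\label{nocatch}
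\text{if $I_T(\eta)<0$ for some variation $\eta$ and some $T$,
no path is catching-up optimal.}
\end{equation}
Cut $\eta$ off after time $T$ so that its support lies in $[1,T+1]$, and extend it by
zero. Given an admissible $x$, put $y=x+\sum_{k\ge0}\lambda_k\eta(\cdot-kT)$. The
difference $I_{(k+1)T}(y)-I_{(k+1)T}(x)$ depends only on
$\lambda_0,\dots,\lambda_k$. It is quadratic in $\lambda_k$, with leading
coefficient $I_T(\eta)<0$. Choosing the $\lambda_k$ in turn, we make all these
differences less than $-1$. This proves \eqref{nocatch}.

Let $\chi$ be smooth, zero near $1$, and equal to one for $t\ge2$. If
$s\in\Omega_A$, let $\eta_1,\eta_2$ be the real and imaginary parts of
$\chi(t)e^{st}$. For $t\ge2$, the integrand of $I_T(\eta_1)+I_T(\eta_2)$ is
$\Phi_A(s)e^{2t\re s}$. So this sum tends to $-\infty$, and \eqref{nocatch} applies.

2. Let $\eta$ be a variation and $\Delta(t)=I_t(x_1+\eta)-I_t(x_1)$. If
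$\eta\in H^r(1,+\infty)$, then $\lim\Delta\ge0$ by the definition of $x_1$.
Otherwise, take $d$ from Lemma~\ref{lem:line} and put
$$
\omega_T(t)=\left(\frac{T-t}{T-1}\right)^d,\qquad
N_T^2=\int_1^T\omega_T\sum_{i=0}^r\bigl(\eta^{(i)}\bigr)^2dt.
$$
By Fatou's lemma, $N_T\to+\infty$. Lemma~\ref{lem:line} and the Cauchy--Schwarz
inequality give
$$
\int_1^T(-\omega_T')\,\Delta\,dt=\int_1^T\omega_T\,\Delta'\,dt
\ge cN_T^2-C\|x_1\|_{H^r}N_T\longrightarrow+\infty.
$$
Since $-\omega_T'$ is a probability density on $[1,T]$, the continuous function
$\Delta$ is unbounded above. Thus $\limsup\Delta=+\infty$, and $x_1$ is weakly
maximal.

We turn to the convergence. The number $D_q^k[f](t)$ is
$\prod_{l=1}^k\frac{q^l-1}{q-1}$ times the divided difference of $f$ at
$t,qt,\dots,q^kt$. Let $f$ be a decaying exponential polynomial. By \eqref{shift} and
the mean value theorem for divided differences, there is $\varepsilon>0$ such that
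\begin{equation}\label{consistent}
D_q^k[f\circ\sigma^j](t)=f^{(k)}(t)+O\bigl((q-1)e^{-\varepsilon t}\bigr)
\end{equation}
uniformly for $1<q\le2$, $t\ge1$ and $j,k\le2r$. Put $\psi_j(t)=(t-1)^je^{-t}$ for
$0\le j<r$. The matrix $(\psi_j^{(i)}(1))_{0\le i,j<r}$ is triangular and
invertible. By \eqref{consistent}, there are $b_j=O(q-1)$ such that
$y=x_1+\sum b_j\psi_j$ is admissible for $(P_q)$. Since $x_1$ is a classical
extremal, \eqref{consistent} also gives
$$
E_q[y](t)=-2\sum_{i,j}(-1)^iq^{-\binom i2}a_{ij}D_q^{i+j}[y\circ\sigma^{r-j}](t)
=O\bigl((q-1)e^{-\varepsilon t}\bigr).
$$
Note that $\int_1^{+\infty}e^{-2\varepsilon t}d_qt\le q/(2\varepsilon)$. Let $\xi$ be
the sequence of the square integrable variation $\eta=x_q-y$. As
$I_\infty(x_q,\eta)=0$, Lemma~\ref{lem:lattice} and Theorem~\ref{green} yield
$$
c\left(\|\xi\|^2+\|Z\xi\|^2\right)\le I_\infty(\eta)=-I_\infty(y,\eta)
=\frac12\int_1^{+\infty}E_q[y]\,[\eta]_0\,d_qt\le C(q-1)\|\xi\|.
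$$
So $\|\xi\|$ and $\|Z\xi\|$ are $O(q-1)$. The uniform bound follows from
$$
\xi_n^2\le\sum_k|\xi_k^2-\xi_{k-1}^2|\le(1+\sqrt q)\|Z\xi\|\,\|\xi\|.
$$

3. Put $\lambda=\sqrt{a_{00}/a_{11}}$ and $\kappa=a_{01}+a_{11}\lambda$. Then
$$
\ell=a_{11}(u_1-\lambda u_0)^2+2\kappa u_0u_1,\qquad
\Phi_A(s)=a_{11}|s-\lambda|^2+2\kappa\re s.
$$
So (H) means $\kappa>0$, and $\Omega_A\ne\emptyset$ means $\kappa<0$. For $q=1$,
$$
I_T(x)=a_{11}\int_1^T(x'-\lambda x)^2dt+\kappa\left(x(T)^2-\alpha_0^2\right).
$$
Under (H) this is bounded below. The same holds for $A-\varepsilon\Id$ with small
$\varepsilon>0$, by openness. Thus
$I_T(x)\ge\varepsilon\|x\|^2_{H^1(1,T)}-C$, and $x_1$ is optimal.

By the local test, a weakly maximal path is an extremal, so it has the form
$x=c_1e^{\lambda t}+c_2e^{-\lambda t}$. If $\kappa<0$, choose $b$ with
$|c_1+b|>|c_1|$. Then $I_T(x+b\chi e^{\lambda t})-I_T(x)\to-\infty$, a
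contradiction. Hence $\kappa\ge0$.

Now let $q>1$. From
$2x(qt)D_q[x](t)=D_q[x^2](t)+(q-1)t\,D_q[x](t)^2$ we get
$I_T(x)\ge-\kappa\alpha_0^2$ for all admissible $x$. In the coordinates of
\eqref{matrix}, the cost on square integrable admissible paths is therefore a
function $v^{\mathsf T}\mathbf Bv+2e^{\mathsf T}v+\text{const}$ that is bounded
below. So $\mathbf B\ge0$ and $e\perp\ker\mathbf B$. As $\mathbf B-a_{00}\Id$ is
compact, $\mathbf B$ has closed range, and $\mathbf Bv=-e$ has a solution. By
\eqref{diverge}, the corresponding path is optimal.
\end{proof}

Both assertions of Theorem~\ref{thm:classical}(3) fail in every higher order.

\begin{theorem}\label{thm:examples}
Let $r\ge2$.
\begin{enumerate}
\item There is a nonempty open set of regular matrices $A$ for which $x_1$ is
weakly maximal for $(P_1)$, for all initial data, but $\Omega_A\ne\emptyset$. For
each such $A$, the product $\nu(q)\log q$ has a positive limit, and $(P_q)$ has no
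weakly maximal path for $q>1$ close to $1$.
\item There is a nonempty open set of matrices satisfying \textup{(H)} for which
$(P_1)$ has no catching-up optimal path, whatever the initial data.
\end{enumerate}
\end{theorem}

\begin{proof}
For a path $x$ of $(P_1)$, write $w=(\frac{d}{dt}+1)^{r-2}x$.

1. Define $\ell$ by
$$
\ell(x,x',\dots,x^{(r)})
=(w''-2w'+901w)^2+\frac d{dt}\left[(w'-w)^2-1800w^2\right].
$$
Then $a_{rr}=1$ and
$$
\Phi_A(s)=|s+1|^{2r-4}
\left(|s^2-2s+901|^2+2\left(|s-1|^2-1800\right)\re s\right).
$$
The roots of $s^2-2s+901$ are $\lambda=1+30\ii$ and $\bar\lambda$. So $A$ is
regular, and $\lambda\in\Omega_A$ because
$\Phi_A(\lambda)=-1800|\lambda+1|^{2r-4}$.

We claim that there is $c>0$ such that
\begin{equation}\label{max}
M:=\max_{1\le t\le T}I_t(\eta)\ge c\|\eta\|^2_{H^r(1,T)}
\quad\text{for all variations $\eta$ and all $T>1$.}
\end{equation}
Extend $\eta$ by zero to $t<1$, and form $w$ from $\eta$. Put
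$$
z=w'-\bar\lambda w,\qquad f=z'-\lambda z=w''-2w'+901w,\qquad
K(z)=(\re z)^2-2(\im z)^2.
$$
Then $I_t(\eta)=\int_1^tf^2+K(z(t))$. Since $M\ge0$, we have $K(z(t))\le M$ for all
real $t\le T$. With $F=\int_1^Tf^2$, we also have
$$
F\le M+2|z(T)|^2.
$$
Choose $\tau\in[0,\pi/30]$ so that $\rho=e^{-\lambda\tau}z(T)$ is real. The formula
\begin{equation}\label{duhamel}
z(t)=e^{-\lambda(T-t)}z(T)-\int_t^Te^{-\lambda(v-t)}f(v)\,dv
\end{equation}
gives $z(T-\tau)=\rho+\zeta$, where
$$
\rho^2\ge e^{-\pi/15}|z(T)|^2\ge\tfrac34|z(T)|^2,\qquad
|\zeta|^2\le\tfrac{\pi}{30}F\le\tfrac19F.
$$
Using $(\rho+b)^2\ge\frac23\rho^2-2b^2$ with $b=\re\zeta$, we obtain
$$
M\ge K(\rho+\zeta)\ge\tfrac23\rho^2-2|\zeta|^2
\ge\tfrac12|z(T)|^2-\tfrac29\left(M+2|z(T)|^2\right).
$$
Hence $|z(T)|^2\le22M$ and $F\le45M$. By \eqref{duhamel} and Young's inequality,
$\|z\|_{L^2(1,T)}\le|z(T)|+\sqrt F$. The functions $w,w',w''$ are fixed linear
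combinations of $\re z$, $\im z$ and $f$, so $\|w\|^2_{H^2(1,T)}\le CM$. Finally,
$\eta$ is recovered from $w$ by $r-2$ convolutions with $e^{-t}\mathbf 1_{t>0}$.
Each gains one derivative, with a bound independent of $T$. This proves
\eqref{max}.

Replacing $A$ by $A'$ changes $M$ by at most $\|A'-A\|\,\|\eta\|^2_{H^r(1,T)}$. So
\eqref{max}, regularity, and $\Omega_A\ne\emptyset$ all hold on a neighbourhood of
our matrix. For a matrix in this neighbourhood and a variation
$\eta\notin H^r(1,+\infty)$,
$$
\max_{1\le t\le T}\bigl(I_t(x_1+\eta)-I_t(x_1)\bigr)
\ge c\|\eta\|^2_{H^r(1,T)}-C\|x_1\|_{H^r}\|\eta\|_{H^r(1,T)}
\longrightarrow+\infty.
$$
Variations in $H^r(1,+\infty)$ do not improve $x_1$, by its definition. Hence $x_1$
is weakly maximal. The statements about $(P_q)$ follow from
Theorem~\ref{thm:main}.

2. Define $\ell(x,\dots,x^{(r)})=(w''-2w'+w)^2+(w^2)''$. Then $a_{rr}=1$ and
$$
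\Phi_A(s)=|s+1|^{2r-4}\left(|s-1|^4+4(\re s)^2\right),
$$
so (H) holds. With $\chi$ as before, let $\eta$ be the variation for which
$w(t)=\chi(t)(T-t+\frac12)e^{t-T}$. Then $w''-2w'+w=0$ for $t\ge2$, and
$(w^2)'(T)=-\frac12$. Thus $I_T(\eta)=-\frac12+O(T^2e^{-2T})$. Fix $T$ so large that
this is negative. That inequality and (H) persist for nearby matrices, and
\eqref{nocatch} applies.
\end{proof}

\begin{remark}
Part 2 rests on the gap found by Willems \cite{W2} between the half-plane inequality
and nonnegativity of the cost at all times. Lemma~\ref{lem:line} shows that, under
(H), averaging over the horizon closes this gap. For regular $A$, and apart from the
borderline case, we have the implications
$$
\begin{array}{c}x_1\text{ is catching-up}\\ \text{optimal for }(P_1)\end{array}
\Longrightarrow
\begin{array}{c}(P_q)\text{ has an optimal path}\\ \text{for all }q>1\text{ near }1\end{array}
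\Longrightarrow
\begin{array}{c}x_1\text{ is weakly}\\ \text{maximal for }(P_1).\end{array}
$$
Both can be reversed for $r=1$, and neither for any $r\ge2$. In particular, for
$r\ge2$ the conditions of \cite{MT} do not become sufficient even if one also
assumes regularity and the existence of a weakly maximal path for the classical
problem.
\end{remark}


\end{document}
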